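\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Bx}{\mathcal{B}_x}
\newcommand{\Bu}{\mathcal{B}_u}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Nesterov Acceleration\\ under Partial Strong Convexity and for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao and Kyrillidis showed that Nesterov's momentum converges at the rate $1-\Theta(1/\sqrt\kappa)$ on non-convex, non-smooth objectives that are strongly convex in one block of variables and depend weakly on the other. We give a short, self-contained proof. The square root of the classical Lyapunov function is Lipschitz in the second block. After we add the length of that block's momentum, suitably scaled, it contracts at every step. The proof uses one assumption fewer than the original and removes the condition number from the hypotheses. For deep ReLU networks trained on $n$ samples with at most $n$ outputs, it lowers the sufficient width of the last hidden layer from $\Omega(n^{4.5}\max\{n,d_0^2\})$ to $\Omega(n^2)$.
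\end{abstract}

\section{Introduction}

Momentum speeds up the training of neural networks, although the convexity behind its classical analysis is absent. The Polyak--\L ojasiewicz (PL) condition explains why gradient descent converges linearly on wide networks, but by itself it does not permit acceleration \citep{yue}. Some further structure is needed.

\citet{lk} found such a structure. They study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1},\,u\in\R^{d_2}} f(x,u),
\end{equation}
where $f$ is smooth and strongly convex in $x$, with condition number $\kappa$, while $u$ enters through a map that is only Lipschitz. In a network, $x$ is part of the output layer and $u$ holds the remaining weights. Their main theorem says that Nesterov's momentum, run on both blocks together, converges at the accelerated rate. Their result for deep ReLU networks is an application of it.

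The original proof is long. Its Lyapunov function decreases only up to an error caused by the motion of $u$. Controlling that error takes a second induction on the increments of both blocks, and making room for it requires reworking the classical one-step calculation with perturbed coefficients.

\medskip\noindent\textbf{Our contribution.} We show that both steps can be dropped if one works with the \emph{square root} of the classical Lyapunov function. On that scale, moving $u$ costs a fixed multiple of the distance moved. The proof then consists of the unmodified classical calculation, a Lipschitz estimate, and the triangle inequality. It also gives a stronger statement.

\begin{informal}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:lk}]
Let $f=g\circ h$ be smooth and $\mu$-strongly convex in $x$, with $\min_x f(x,u)=\min g=f^\star$. Let $g$ be $L_2$-smooth and let $h$ be $G_1$-Lipschitz in $u$ near the initialization. If $G_1^2L_2/\mu$ is below an absolute constant, then Nesterov's momentum satisfies
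\[
f(x_k,u_k)-f^\star\le 2\bigl(1-\Theta(1/\sqrt\kappa)\bigr)^k\bigl(f(x_0,u_0)-f^\star\bigr).
\]
\end{informal}

The original theorem requires $G_1^2L_2/\mu=O(\kappa^{-3/4})$, a Lipschitz condition on the gradient, and a neighborhood that is larger by powers of $\kappa$. Corollary~\ref{cor:lk} recovers it in full, with its step size, momentum parameter, radii and rate. The weaker hypotheses also make the application to networks shorter.

\begin{informal}[Informal version of Theorem~\ref{thm:nn}]
On $n$ non-degenerate samples, Nesterov's momentum trains a suitably initialized deep ReLU network to zero loss at the rate $1-\Theta(1/\sqrt\kappa)$ once the last hidden layer has width $\Omega(n^4)$. With at most $n$ outputs, width $\Omega(n^2)$ is enough.
\end{informal}

\subsection{Related Works}

\textbf{Convergence in neural network training.} \citet{nguyen} analyzes gradient descent on deep ReLU networks by tracking only the output of the last hidden layer, and our estimates for that layer follow his. Acceleration by momentum is known for shallow ReLU networks and deep linear networks \citep{wang}, and for matrix factorization \citep{xu}. From \citet{lk} we take the problem class, the use of the moving minimizer $x^\star(u)$ as a reference point, and the splitting of the output layer that places networks in the class.

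\medskip\noindent\textbf{Convergence of Nesterov's momentum.} The one-step inequality in our warmup is classical \citep{nesterov,bg}, and we include its proof. \citet{rogozin} adapt it to time-varying functions with a common minimizer. \citet{gw} allow a manifold of minimizers and add the squared tangential velocity to the Lyapunov function, which is close in spirit to our momentum term. Their discrete-time theorem assumes a smooth objective and an affine projection onto the minimizers. Acceleration under the PL condition has also been shown with an additional aiming condition \citep{hermant}, and locally for $C^2$ functions \citep{feng}. These results need smoothness in all variables, so they do not cover (\ref{eq:problem}). We know of no earlier simplification of the proof of \citet{lk}. Adding weighted Lyapunov functions of two weakly coupled systems is a standard device in control theory \citep{khalil}.

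\section{Problem Setup and Assumptions}\label{sec:setup}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. The gradients of $f$ in $x$ and in $u$ are $\nabla_1f$ and $\nabla_2f$, and $f^\star=\min f$.

Let $f(x,u)=g(h(x,u))$ for a loss $g:\R^{\hat d}\to\R$ and a model $h$. Starting from $(y_0,v_0)=(x_0,u_0)$, Nesterov's momentum is the iteration
\begin{equation}\label{eq:nag}
\begin{aligned}
(x_{k+1},u_{k+1})&=(y_k,v_k)-\eta\nabla f(y_k,v_k),\\
(y_{k+1},v_{k+1})&=(x_{k+1},u_{k+1})+\beta\,(x_{k+1}-x_k,\;u_{k+1}-u_k).
\end{aligned}
\end{equation}
Let $\Bx$ and $\Bu$ be the closed balls of radii $R_x$ and $R_u$ around $x_0$ and $u_0$. We use five of the six assumptions of \citet{lk}.

\begin{assumption}\label{a:cvx}
For each $u\in\Bu$, the function $f(\cdot,u)$ is $\mu$-strongly convex on $\R^{d_1}$, with $\mu>0$.
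\end{assumption}
\begin{assumption}\label{a:smooth}
For each $u\in\Bu$, the function $f(\cdot,u)$ is $L_1$-smooth on $\R^{d_1}$. We set $\kappa=L_1/\mu\ge1$.
\end{assumption}
\begin{assumption}\label{a:g}
The loss $g$ is $L_2$-smooth, and $\min g=f^\star$.
\end{assumption}
\begin{assumption}\label{a:h}
For each $x\in\Bx$, the map $h(x,\cdot)$ is $G_1$-Lipschitz on $\Bu$.
\end{assumption}
\begin{assumption}\label{a:opt}
For each $u\in\Bu$, we have $\min_x f(x,u)=f^\star$.
\end{assumption}

Their remaining assumption, that $\nabla_1f(x,\cdot)$ is $G_2$-Lipschitz, is not needed. As in their paper, the gradient in $u$ is given on $\Bx\times\Bu$ by the chain rule: $\nabla_2f=J^\top\nabla g(h)$, where the Jacobian $J$ of $h$ in $u$ satisfies $\norm{J}\le G_1$. At a kink of $h$, any $J$ with this bound may be used.

Here $L$-smoothness of a function $F$ means $F(b)\le F(a)+\inner{\nabla F(a)}{b-a}+\frac L2\norm{b-a}^2$. Taking $b=a-\nabla F(a)/L$ gives
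\begin{equation}\label{eq:selfbound}
\norm{\nabla F(a)}^2\le 2L\,(F(a)-\min F).
\end{equation}
For $u\in\Bu$, let $x^\star(u)$ be the minimizer of $f(\cdot,u)$. We measure the optimality gap as a length, and the coupling of the two blocks by a single number:
\[
r(x,u)=\sqrt{2(f(x,u)-f^\star)/\mu},\qquad r_0=r(x_0,u_0),\qquad \eps=G_1\sqrt{L_2/\mu}.
\]
By Assumptions~\ref{a:cvx} and~\ref{a:opt},
\begin{equation}\label{eq:growth}
r(x^\star(u),u)=0\quad\text{and}\quad\norm{x-x^\star(u)}\le r(x,u)\qquad\text{for all }x\in\R^{d_1},\ u\in\Bu.
\end{equation}

\section{Accelerated Convergence under Partial Strong Convexity}

Assumptions~\ref{a:cvx}--\ref{a:opt} are in force throughout this section. Except in Corollary~\ref{cor:lk}, the parameters are
\begin{equation}\label{eq:params}
0<\eta\le\frac1{2L_1},\qquad \theta=\sqrt{\eta\mu},\qquad \beta=\frac{1-\theta}{1+\theta}.
\end{equation}

\subsection{Warmup: One Step with the Second Block Frozen}\label{sec:warmup}

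Put $z_k=y_k+(y_k-x_k)/\theta$, and define
\[
E(x,z;v)=\sqrt{r(x,v)^2+\norm{z-x^\star(v)}^2},\qquad E_k=E(x_k,z_k;v_k).
\]
Then $\frac\mu2E^2$ is the classical Lyapunov function of $f(\cdot,v)$. In the first block, step $k$ of (\ref{eq:nag}) is an ordinary Nesterov step on $f(\cdot,v_k)$, so the classical calculation applies unchanged.

\begin{lemma}\label{lem:frozen}
If $v_k\in\Bu$, then $E(x_{k+1},z_{k+1};v_k)\le(1-\theta/2)E_k$ and $r(y_k,v_k)\le\sqrt2\,E_k$.
\end{lemma}

\subsection{Acceleration of Nesterov's Momentum}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:cvx}--\ref{a:opt} hold with
\[
\eps^2\le\tfrac18,\qquad R_x\ge4r_0,\qquad R_u\ge8\eps r_0,
\]
and run (\ref{eq:nag}) with the parameters (\ref{eq:params}). Then for all $k\ge0$ we have $x_k,y_k\in\Bx$, $u_k,v_k\in\Bu$, and
\[
f(x_k,u_k)-f^\star\le2\,(1-\theta/4)^{2k}\,\bigl(f(x_0,u_0)-f^\star\bigr).
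\]
\end{theorem}

For gradient descent, \citet{lk} assume $\eps^4\le1/8$. Up to a constant, acceleration therefore needs no extra restriction on the coupling. Their momentum parameter is the one in (\ref{eq:params}) for a slightly smaller value of $\mu$, so their main theorem follows by substitution.

\begin{corollary}\label{cor:lk}
Let Assumptions~\ref{a:cvx}--\ref{a:opt} hold. Fix any $c\in(0,\frac14]$, and set
\[
\eta=\frac c{L_1},\qquad \beta=\frac{4\sqrt\kappa-\sqrt c}{4\sqrt\kappa+7\sqrt c},\qquad \Delta=f(x_0,u_0)-f^\star.
\]
Suppose that
\begin{equation}\label{eq:simple}
G_1^2L_2\le\frac\mu{16},\qquad R_x\ge8\sqrt{\frac\Delta\mu},\qquad R_u\ge\frac{24\,G_1\sqrt{L_2\Delta}}{\mu}.
\end{equation}
Then for all $k\ge0$ we have $x_k,y_k\in\Bx$, $u_k,v_k\in\Bu$, and
\begin{equation}\label{eq:rate}
f(x_k,u_k)-f^\star\le2\Bigl(1-\frac c{4\sqrt\kappa}\Bigr)^k\Delta.
\end{equation}
In particular, this holds under the following conditions of \citet[Section~3.2]{lk}, which imply (\ref{eq:simple}) when $C_1=\frac18$:
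\begin{equation}\label{eq:original}
\begin{gathered}
G_1^4\le\frac{C_1\mu^2}{L_2(L_2+1)^2}\Bigl(\frac{1-\beta}{1+\beta}\Bigr)^3,\qquad
R_x\ge\frac{36\sqrt\kappa}{c}\Bigl(\frac{\eta(L_2+1)\Delta}{1-\beta}\Bigr)^{1/2},\\
R_u\ge\frac{36\sqrt\kappa}{c}\Bigl(\frac{\eta G_1^2L_2(L_2+1)(1+\beta)^3\Delta}{\mu\beta(1-\beta)^3}\Bigr)^{1/2}.
\end{gathered}
\end{equation}
\end{corollary}

Their fourth condition, an upper bound on $G_1^2G_2^2$, can be omitted.

\subsection{Technical Difficulty}\label{sec:difficulty}

Two obstacles separate Lemma~\ref{lem:frozen} from Theorem~\ref{thm:main}. Both were identified by \citet{lk}.

\medskip\noindent\textbf{Difficulty 1.} \emph{The function $f(\cdot,v_k)$ and its minimizer change with $k$.}

\medskip\noindent The original proof bounds the change of $f$ by Young's inequality with a free parameter, and the change of $x^\star$ through $G_2$. If we complete the square instead, one estimate controls both.

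\begin{lemma}\label{lem:lip}
For $x\in\Bx$ and $u,v\in\Bu$,
\[
|r(x,u)-r(x,v)|\le\eps\norm{u-v}\qquad\text{and}\qquad\norm{\nabla_2f(x,u)}\le\eps\mu\,r(x,u).
\]
If $x^\star(u)\in\Bx$, then also $\norm{x^\star(u)-x^\star(v)}\le\eps\norm{u-v}$.
\end{lemma}

\noindent\textbf{Difficulty 2.} \emph{The motion of the second block depends on all past gradients, and these are taken at the extrapolated points.}

\medskip\noindent Lemma~\ref{lem:frozen} already bounds the gap at the extrapolated point. The past is summarized by one scalar. Define the scaled momentum, and the length of the path $v_k\to u_{k+1}\to v_{k+1}$, by
\[
p_k=\norm{v_k-u_k}/\theta,\qquad D_k=\norm{u_{k+1}-v_k}+\norm{v_{k+1}-u_{k+1}}.
\]
The distance traveled is paid for by a loss of momentum, up to the contribution of the current gradient.

\begin{lemma}\label{lem:momentum}
For every $k$, we have $p_{k+1}+D_k\le(1-\theta)p_k+\frac\theta\mu\norm{\nabla_2f(y_k,v_k)}$.
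\end{lemma}

\subsection{Proof Overview}

Our Lyapunov function is
\[
\phi_k=E_k+\sqrt2\,\eps\,p_k.
\]
With the second block frozen, $E$ falls by at least $\frac\theta2E_k$. Replacing $v_k$ by $v_{k+1}$ raises it by at most $\sqrt2\eps D_k$, by Lemma~\ref{lem:lip}. Lemma~\ref{lem:momentum} charges this to the momentum term and leaves a remainder of $2\eps^2\theta E_k$. For $\eps^2\le1/8$ the remainder is at most half of the gain, so $\phi_{k+1}\le(1-\theta/4)\phi_k$. Summing Lemma~\ref{lem:momentum} bounds the total distance traveled, which keeps the iterates where the assumptions hold. Appendices~\ref{app:warmup}--\ref{app:main} contain the complete proofs for this section.

\section{Realization of Assumptions~\ref{a:cvx}--\ref{a:opt}}

We revisit the two examples of \citet{lk}, with $c$, $\eta$ and $\beta$ as in Corollary~\ref{cor:lk}.

\subsection{Additive Model}

Let $f(x,u)=\frac12\norm{A_1x+\sigma(A_2u)-b}^2$, where $A_1$ is square and invertible and $\sigma$ is $B$-Lipschitz. The Hessian in $x$ is $A_1^\top A_1$, and for each $u$ some $x$ makes the residual vanish. With $g(s)=\frac12\norm{s-b}^2$, the assumptions thus hold with infinite radii and
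\[
\mu=\sigma_{\min}(A_1)^2,\qquad L_1=\norm{A_1}^2,\qquad L_2=1,\qquad G_1=B\norm{A_2}.
\]
Corollary~\ref{cor:lk} gives the rate (\ref{eq:rate}) whenever $\sigma_{\min}(A_1)\ge4B\norm{A_2}$. The earlier condition had an additional factor of order $\kappa^{3/4}$ on the right.

\subsection{Deep ReLU Neural Networks}\label{sec:nn}

Consider a network of depth $\Lambda\ge2$. From here on $d_0,\dots,d_\Lambda$ denote its layer widths, and $N=d_{\Lambda-1}$. For data $X\in\R^{n\times d_0}$, labels $Y\in\R^{n\times d_\Lambda}$ and the entrywise ReLU $\sigma$, set
\[
F_0=X,\qquad F_\ell=\sigma(F_{\ell-1}W_\ell)\quad(1\le\ell<\Lambda),\qquad F_\Lambda=F_{\Lambda-1}W_\Lambda,\qquad \calL=\tfrac12\norm{F_\Lambda-Y}_F^2.
\]
All layers are trained, with gradients computed by backpropagation and any value $\sigma'(0)\in[0,1]$. Let $\calL_k$ be the loss at step $k$, and let $\alpha_0$ be the $n$-th singular value of $F_{\Lambda-1}$ at initialization. Define
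\[
\lambda_\ell=2\norm{W_\ell(0)},\qquad \mu=\frac{\alpha_0^2}2,\qquad L_1=\norm X_F^2\prod_{\ell<\Lambda}\lambda_\ell^2,\qquad M=\frac{\sqrt{\Lambda L_1}}{\min_{\ell<\Lambda}\lambda_\ell}.
\]
These are the values of $\mu$ and $L_1$, and hence of $\kappa$, used by \citet{lk}. All our hypotheses reduce to one inequality at initialization.

\begin{lemma}\label{lem:nn}
Suppose that $\alpha_0>0$ and
\begin{equation}\label{eq:nn}
\frac M{\alpha_0}\Bigl(\norm{W_\Lambda(0)}+\frac{36\sqrt{\calL_0}}{\alpha_0}\Bigr)\le\frac16.
\end{equation}
Then, in suitable orthonormal coordinates, $\calL$ satisfies Assumptions~\ref{a:cvx}--\ref{a:opt} and (\ref{eq:simple}), with $f^\star=0$.
\end{lemma}

\begin{theorem}\label{thm:nn}
Fix $\Lambda$, $a>0$ and $\delta\in(0,1)$. Suppose that $\norm X_F^2=O(nd_0)$, $\norm Y_F^2=O(n)$, $d_\ell=\Theta(m)$ for $1\le\ell\le\Lambda-2$, and $N\ge m\ge\max\{d_0,d_\Lambda\}$. Draw the initial weights independently, from $\mathcal N(0,1/d_{\ell-1})$ in layer $\ell<\Lambda$ and from $\mathcal N(0,N^{-3/2})$ in layer $\Lambda$. There is a constant $C\ge1$, depending only on $\Lambda,a,\delta$ and the implied constants, such that if
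\begin{equation}\label{eq:width}
N\ge Cn^2\bigl(1+d_\Lambda/\sqrt N\bigr),
\end{equation}
then with probability at least $1-\delta-\Pr(\alpha_0^2<aN)$,
\[
\calL_k\le2\Bigl(1-\frac c{4\sqrt\kappa}\Bigr)^k\calL_0\qquad\text{for all }k\ge0.
\]
\end{theorem}

Since $d_\Lambda\le N$, condition (\ref{eq:width}) holds whenever $N\ge4C^2n^4$. This covers the width $\Omega(n^{4.5}\max\{n,d_0^2\})$ of \citet{lk}. If $d_\Lambda\le n$, then $N\ge2Cn^2$ suffices. The scaling of the data and the ordering of the widths are those used in their proof.

The term $\Pr(\alpha_0^2<aN)$ accounts for degenerate data, such as repeated samples. They control it with the following result \citep[Lemma~3.3]{nguyen}, which applies equally here. Let the rows of $X$ be i.i.d.\ copies of a vector $\xi$ with $\mathbb E\norm\xi=\Theta(\sqrt{d_0})$, $\mathbb E\norm\xi^2=\Theta(d_0)$ and $\mathbb E\norm{\xi-\mathbb E\xi}^2=\Omega(d_0)$. Assume that every centered $1$-Lipschitz function of $\xi$ is sub-Gaussian with an absolute constant. Put $d_*=\min_{0\le\ell\le\Lambda-2}d_\ell\big/\prod_{\ell=1}^{\Lambda-3}\log d_\ell$, and fix an even integer $t>0$. If $d_*\to\infty$ and $N=\Omega(n\log n\log(n/\delta))$, then $\alpha_0^2=\Theta(N)$ outside an event of probability $\delta+n^2\exp(-\Omega(d_*n^{-2/(t-0.1)}))$.

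\section{Conclusion}

Acceleration under partial strong convexity follows from the classical one-step inequality once the optimality gap is measured as a length. The second block contributes one scalar to the Lyapunov function, and the permitted coupling does not depend on $\kappa$. The argument still relies on Assumption~\ref{a:opt} and treats the motion of the hidden layers as a perturbation. It does not address regimes in which those layers make most of the progress.

\appendix

\section{Proofs for Section~\ref{sec:warmup}}\label{app:warmup}

\subsection{Proof of Lemma~\ref{lem:frozen}}

Write $F=f(\cdot,v_k)-f^\star$ and $q=\nabla F(y_k)$, and translate so that $x^\star(v_k)=0$. From (\ref{eq:nag}), (\ref{eq:params}) and $y_k-x_k=\theta(z_k-y_k)$,
\[
z_{k+1}=x_{k+1}+\frac{1-\theta}\theta(x_{k+1}-x_k)=w-\frac\theta\mu q,\qquad\text{where }w=(1-\theta)z_k+\theta y_k.
\]
Convexity of $F$, strong convexity of $F$, and convexity of $\norm\cdot^2$ give, in that order,
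\begin{align*}
F(y_k)&\le F(x_k)+\theta\inner q{z_k-y_k},\\
F(y_k)&\le\inner q{y_k}-\tfrac\mu2\norm{y_k}^2,\\
\tfrac\mu2\norm{z_{k+1}}^2&\le(1-\theta)\tfrac\mu2\norm{z_k}^2+\theta\tfrac\mu2\norm{y_k}^2-\theta\inner qw+\tfrac\eta2\norm q^2.
\end{align*}
Add these with weights $1-\theta$, $\theta$ and $1$. The inner products and the terms in $\norm{y_k}^2$ cancel, leaving
\[
\Bigl[F(y_k)-\tfrac\eta2\norm q^2\Bigr]+\tfrac\mu2\norm{z_{k+1}}^2\le(1-\theta)\tfrac\mu2E_k^2.
\]
By smoothness the bracket is at least $F(x_{k+1})$. This gives the first claim, since $\sqrt{1-\theta}\le1-\theta/2$. By (\ref{eq:selfbound}) the bracket is also at least $(1-\eta L_1)F(y_k)\ge\frac12F(y_k)$, which gives the second. \qed

\section{Proofs for Section~\ref{sec:difficulty}}

\subsection{Proof of Lemma~\ref{lem:lip}}

By (\ref{eq:selfbound}), $\norm{\nabla g(h(x,u))}\le\sqrt{L_2\mu}\,r(x,u)$. The chain rule then gives the bound on $\nabla_2f$. Smoothness of $g$ and Assumption~\ref{a:h} give
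\[
r(x,v)^2\le r(x,u)^2+2\eps\,r(x,u)\norm{u-v}+\eps^2\norm{u-v}^2=\bigl(r(x,u)+\eps\norm{u-v}\bigr)^2.
\]
Take square roots and exchange $u$ and $v$ to get the Lipschitz bound. Applied at $x=x^\star(u)$ together with (\ref{eq:growth}), it yields $\norm{x^\star(u)-x^\star(v)}\le r(x^\star(u),v)\le\eps\norm{u-v}$. \qed

\subsection{Proof of Lemma~\ref{lem:momentum}}

Let $\gamma=\norm{u_{k+1}-v_k}=\frac{\theta^2}\mu\norm{\nabla_2f(y_k,v_k)}$. Then $\theta p_{k+1}=\beta\norm{u_{k+1}-u_k}\le\beta(\theta p_k+\gamma)$. Multiplying by $(1+\theta)/\theta$ gives
\[
(1+\theta)p_{k+1}\le(1-\theta)p_k+\gamma/\theta-\gamma.
\]
This is the claim, because $D_k=\gamma+\theta p_{k+1}$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $U\subseteq\Bu$ be the closed ball of radius $8\eps r_0$ around $u_0$. For $v\in U$, Lemma~\ref{lem:lip} gives $r(x_0,v)\le r_0+8\eps^2r_0\le2r_0$. By (\ref{eq:growth}), every $x$ satisfies $\norm{x-x_0}\le r(x,v)+r(x_0,v)$. Hence
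\begin{equation}\label{eq:inside}
v\in U\ \text{ and }\ r(x,v)\le2r_0\quad\Longrightarrow\quad x\in\Bx.
\end{equation}
In particular $x^\star(v)\in\Bx$ for all $v\in U$. By Lemma~\ref{lem:lip}, both $r(x,v)$ and $\norm{z-x^\star(v)}$ are then $\eps$-Lipschitz in $v\in U$, for any $x\in\Bx$ and any $z$. Therefore
\begin{equation}\label{eq:Elip}
E(x,z;\cdot)\text{ is $\sqrt2\eps$-Lipschitz on }U\qquad\text{for all }x\in\Bx,\ z\in\R^{d_1}.
\end{equation}

With $\phi_k=E_k+\sqrt2\eps p_k$, we prove by induction that
\begin{equation}\label{eq:induction}
x_k\in\Bx,\qquad u_k,v_k\in U,\qquad \phi_k\le\sqrt2\,(1-\theta/4)^kr_0.
\end{equation}

\noindent\textbf{Base case.} We have $p_0=0$ and $z_0=x_0$, so $\phi_0\le\sqrt2r_0$ by (\ref{eq:growth}).

\medskip\noindent\textbf{Inductive step.} Assume (\ref{eq:induction}) for all indices $j\le k$. By Lemma~\ref{lem:frozen}, both $r(y_j,v_j)$ and $r(x_{j+1},v_j)$ are at most $\sqrt2E_j\le2r_0$. So $y_j,x_{j+1}\in\Bx$ by (\ref{eq:inside}). Lemma~\ref{lem:lip} now gives $\norm{\nabla_2f(y_j,v_j)}\le\sqrt2\eps\mu E_j$, and Lemma~\ref{lem:momentum} becomes
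\begin{equation}\label{eq:budget}
p_{j+1}+D_j\le(1-\theta)p_j+\sqrt2\eps\theta E_j\qquad(j\le k).
\end{equation}
Summing over $j$ and using $p_0=0$, we get
\[
\sum_{j\le k}D_j\le2\eps\theta r_0\sum_{j\ge0}(1-\theta/4)^j=8\eps r_0.
\]
The left side is the length of a path from $u_0$ through $u_{k+1}$ to $v_{k+1}$, so both points lie in $U$. Since $\norm{v_{k+1}-v_k}\le D_k$, we obtain from (\ref{eq:Elip}), Lemma~\ref{lem:frozen} and (\ref{eq:budget}) that
\begin{align*}
\phi_{k+1}&\le(1-\theta/2)E_k+\sqrt2\eps\,(D_k+p_{k+1})\\
&\le(1-\theta/2+2\eps^2\theta)E_k+(1-\theta)\sqrt2\eps p_k\;\le\;(1-\theta/4)\phi_k.
\end{align*}
This closes the induction, which has also shown that $y_k\in\Bx$ for every $k$.

Finally, Lemma~\ref{lem:lip} gives $r(x_k,u_k)\le r(x_k,v_k)+\eps\theta p_k\le\phi_k$. Squaring the bound in (\ref{eq:induction}) proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:lk}}

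Put $s=\sqrt{c/\kappa}\le\frac12$ and $\theta=4s/(4+3s)$. Then $\beta=\frac{1-\theta}{1+\theta}$ and $\frac8{11}s\le\theta\le s$. Since $\mu=s^2/\eta$, the number $\mu'=\theta^2/\eta$ lies in $[\mu/2,\mu]$. Thus Assumption~\ref{a:cvx} and (\ref{eq:params}) hold with $\mu'$ in place of $\mu$. Computing $\eps$ and $r_0$ with $\mu'$, we get from (\ref{eq:simple})
\[
\eps^2\le\frac{2G_1^2L_2}\mu\le\frac18,\qquad 4r_0\le8\sqrt{\frac\Delta\mu}\le R_x,\qquad 8\eps r_0\le\frac{16\sqrt2\,G_1\sqrt{L_2\Delta}}\mu\le R_u.
\]
So Theorem~\ref{thm:main} applies. It gives (\ref{eq:rate}) because $\theta\ge s/2\ge c/\sqrt\kappa$.

Now assume (\ref{eq:original}) with $C_1=\frac18$. Since $L_2/(L_2+1)^2\le\frac14$ and $\frac{1-\beta}{1+\beta}=\theta\le\frac12$, we have $G_1^4L_2^2\le\mu^2/256$. Since $\frac{36}c\sqrt{\kappa\eta}=36/\sqrt{c\mu}\ge72/\sqrt\mu$, we have $R_x\ge72\sqrt{\Delta/\mu}$ and $R_u\ge72G_1\sqrt{L_2\Delta}/\mu$. Hence (\ref{eq:simple}) holds. \qed

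\section{Proofs for Section~\ref{sec:nn}}

\subsection{Proof of Lemma~\ref{lem:nn}}

\textbf{Coordinates.} Write $H=F_{\Lambda-1}$, with initial value $H_0$. Let the columns of $V_1\in\R^{N\times n}$ and of $V_2$ be orthonormal bases of the row space of $H_0$ and of its orthogonal complement. Then $\sigma_{\min}(H_0V_1)=\alpha_0$ and $H_0V_2=0$. Write $W_\Lambda=V_1P+V_2Q$, and take
\[
x=P,\qquad u=(Q,W_1,\dots,W_{\Lambda-1}),\qquad h=HW_\Lambda,\qquad g=\tfrac12\norm{\cdot-Y}_F^2,
\]
with matrices read as vectors. This change of coordinates is orthogonal, so it commutes with (\ref{eq:nag}).

Set $R_x=R_u=R=12\sqrt{\calL_0}/\alpha_0$. By (\ref{eq:nn}), $MR\le\alpha_0/18$. Since $\alpha_0\le\sqrt{L_1}\le M\min_{\ell<\Lambda}\lambda_\ell$, this gives $R\le\lambda_\ell/18$ for all $\ell<\Lambda$. On $\Bu$ we therefore have $\norm{W_\ell}\le\lambda_\ell$ and $\norm{F_\ell}_F\le\norm X_F\lambda_1\cdots\lambda_\ell$ for $\ell<\Lambda$.

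\medskip\noindent\textbf{Dependence on $u$.} Fix $x\in\Bx$, and let $\mathrm d$ denote the difference between values at two points of $\Bu$. Since $\sigma$ is $1$-Lipschitz,
\[
\norm{\mathrm dF_\ell}_F\le\lambda_\ell\norm{\mathrm dF_{\ell-1}}_F+\norm X_F\lambda_1\cdots\lambda_{\ell-1}\norm{\mathrm dW_\ell}_F\qquad(1\le\ell<\Lambda).
\]
Unrolling gives $\norm{\mathrm dH}_F\le\sqrt{L_1}\sum_{\ell<\Lambda}\norm{\mathrm dW_\ell}_F/\lambda_\ell\le M\norm{\mathrm du}$. In particular $\norm{HV_2}\le\norm{H-H_0}\le MR$ on $\Bu$. Also $\norm{W_\Lambda}\le\norm{W_\Lambda(0)}+2R$.

Now $\mathrm dh=(\mathrm dH)W_\Lambda+HV_2\,\mathrm dQ$, with $W_\Lambda$ evaluated at one of the two points and $H$ at the other. Hence Assumption~\ref{a:h} holds with
\[
G_1=M\bigl(\norm{W_\Lambda(0)}+3R\bigr)\le\alpha_0/6.
\]
Because $|\sigma'|\le1$, the same inequalities hold when $\mathrm d$ is the linearization used by backpropagation. So $\norm J\le G_1$ at kinks as well.

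\medskip\noindent\textbf{Dependence on $x$.} The map $h$ is affine in $P$, with the square coefficient matrix $HV_1$. On $\Bu$, the singular values of $HV_1$ lie between $\alpha_0-MR\ge\alpha_0/\sqrt2$ and $\sqrt{L_1}$. This gives Assumptions~\ref{a:cvx} and~\ref{a:smooth}. It also shows that $h=Y$ can be solved for $P$, which gives Assumptions~\ref{a:g} and~\ref{a:opt} with $L_2=1$ and $f^\star=0$.

Lastly, $G_1^2\le\mu/18$ and $R\ge8\sqrt{\calL_0/\mu}\ge24G_1\sqrt{\calL_0}/\mu$, so (\ref{eq:simple}) holds. \qed

\subsection{Proof of Theorem~\ref{thm:nn}}

An $i\times j$ standard Gaussian matrix has expected operator norm at most $\sqrt i+\sqrt j$ (Gordon's inequality). Also $\mathbb E\norm{F_\ell}_F^2\le(d_\ell/d_{\ell-1})\,\mathbb E\norm{F_{\ell-1}}_F^2$ at initialization for $\ell<\Lambda$. Hence $\mathbb E\norm{F_\Lambda}_F^2\le d_\Lambda N^{-1/2}\norm X_F^2/d_0$.

We have $d_\ell=\Omega(d_{\ell-1})$ for $\ell<\Lambda$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
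\[
\max\{1,\lambda_\ell\}=O\bigl(\sqrt{d_\ell/d_{\ell-1}}\bigr)\quad(\ell<\Lambda),\qquad
\norm{W_\Lambda(0)}=O(N^{-1/4}),\qquad
\calL_0=O\bigl(n(1+d_\Lambda/\sqrt N)\bigr).
\]
On this event $M\le\sqrt\Lambda\,\norm X_F\prod_{\ell<\Lambda}\max\{1,\lambda_\ell\}=O(\sqrt{nN})$. If moreover $\alpha_0^2\ge aN$, then by (\ref{eq:width}) the left side of (\ref{eq:nn}) is
\[
O\Biggl(\Bigl(\frac{n^2}N\Bigr)^{1/4}+\Bigl(\frac{n^2(1+d_\Lambda/\sqrt N)}N\Bigr)^{1/2}\Biggr)=O(C^{-1/4}).
\]
The implied constant does not depend on $C$, so this is at most $1/6$ for large $C$. Lemma~\ref{lem:nn} and Corollary~\ref{cor:lk} complete the proof. \qed

\end{document}
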